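# Sharp Bounds on Arimoto's Conditional Rényi Entropies for All Pairs of Positive Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** For all orders $0<\alpha<\beta<\infty$ and every finite alphabet, we identify distributions that minimize and maximize Arimoto's conditional Rényi entropy $H_\beta(X|Y)$ at each value of $H_\alpha(X|Y)$. Their parameters are unique roots of explicit scalar equations. The lower bound removes the restriction $\alpha\ge 1/2$ from the theorem of Sakai and Iwata; for binary $X$, its form changes exactly at $\alpha+\beta=1/2$. The upper bound also holds on countable alphabets when $H_\alpha(X|Y)<\infty$. The earlier upper bound by mixtures of uniform distributions, stated for all orders, turns out to hold if and only if $\kappa(\alpha)\le\kappa(\beta)$, where $\kappa(r)=(1-r)/(1-2^{1-1/r})$. Finally, for binary $X$ and orders in $[1/4,\infty]$, we determine the joint range of three conditional Rényi entropies.

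## I. Introduction

The Shannon entropy is the member of order one of the family of Rényi entropies. For a discrete distribution $P$, let $\|P\|_r=(\sum_xP(x)^r)^{1/r}$, and put $\theta(r)=1/r-1$. The Rényi entropy and Arimoto's conditional version of it [2] are

$$H_r(P)=\frac{\ln\|P\|_r}{\theta(r)},\qquad H_r(X|Y)=\frac{\ln\mathbb E\,\|P_{X|Y}(\cdot|Y)\|_r}{\theta(r)}.$$

At $r=1$ these symbols denote the Shannon quantities. At $r=\infty$ we use $\theta(\infty)=-1$ and the maximum norm. Throughout, $X$ is discrete and $Y$ is arbitrary. We call $P_{X|Y}(\cdot|Y)$ the *posterior*. Different orders encode the equivocation, the minimum error probability, the Bhattacharyya parameter and Gallager's function $E_0$, so one would like to know exactly how one order constrains another.

For the orders $1$ and $\infty$, the answer is Fano's inequality and its reverse; see Feder and Merhav [3]. Sason and Verdú [4] and Sakai and Iwata [1] settled every pair in which one order is $\infty$. Without conditioning, Harremoës [5] solved the problem for all positive orders. After a change of coordinates, the conditional range is the convex hull of the unconditional one [6]. The difficulty is to find the boundary of this hull.

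The closest work is that of Sakai and Iwata [1], with its predecessor [7] for the order one. Let $\alpha<\beta<\infty$, and let $X$ take $n$ values. They obtained the sharp lower bound on $H_\beta(X|Y)$ assuming $\alpha\ge1/2$ [1, Theorems 6 and 7]. They also stated, without this assumption, that a mixture of two uniform posteriors gives the upper bound [1, Theorem 8].

More is known for small alphabets. Capacity and $E_0$ are compared in [8] for binary inputs and in [9] for ternary inputs. For $n=2$, Alsan [10] proved that the binary symmetric and erasure channels are extremal when $\beta\ge1/2$ or $\alpha\ge1/4$. She also observed that their $E_0$ curves can cross twice at orders below $1/2$, so that they cannot always be extremal [10, Lemma 4].

Here we determine both boundaries for all $n$ and all $0<\alpha<\beta<\infty$. The results are arranged as follows.

- Section IV-A gives the lower bound (Theorem 2). For $n\ge3$, the construction of [1] is extremal at all orders. For $n=2$, the binary symmetric channel is extremal throughout exactly when $\alpha+\beta\ge1/2$.
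- Section IV-B gives the upper bound (Theorem 3), which needs new extremal distributions at small orders. Theorem 4 determines exactly when [1, Theorem 8] is valid.
- Section IV-C fixes two entropies and bounds a third sharply, for binary $X$ and orders at least $1/4$ (Theorem 5). Three orders on larger alphabets are not treated.

Section V gives applications to channels.

We take from [1] the reduction to the sign of a curvature, and the tangent construction for the lower bound. The new step is to write that curvature, up to a positive factor, as the Laplace transform of a difference of two triangular functions. Its zeros can then be counted at all orders.

## II. Extremal Distributions $\boldsymbol q_m(\cdot)$ and Their Properties

Unless stated otherwise, $0<\alpha<\beta<\infty$. Put

$$\varphi_c(x)=\int_0^xe^{ct}\,dt,\qquad F_r(P)=\varphi_{\theta(r)}(H_r(P)).$$

Thus $F_1=H_1$, and $F_r(P)=(\|P\|_r-1)/\theta(r)$ for $r\ne1$. Each $\varphi_c$ is strictly increasing, and

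$$\varphi_{\theta(r)}\big(H_r(X|Y)\big)=\mathbb E\,F_r\big(P_{X|Y}(\cdot|Y)\big).\tag{1}$$

Write $\Gamma(P)=(F_\alpha(P),F_\beta(P))$. Let $\boldsymbol u_m$ be uniform on $m$ points, and let $t_m=F_\alpha(\boldsymbol u_m)$. For an integer $m\ge1$, define

$$\boldsymbol q_m(x)=\frac{(z,1,\dots,1)}{z+m},\qquad z=e^x,\quad x\in[-\infty,\infty],$$

with $m$ entries equal to $1$ in the numerator. On $[-\infty,0]$ this family runs from $\boldsymbol u_m$ to $\boldsymbol u_{m+1}$, and is a piece of the family $\boldsymbol w$ of [1]. On $[0,\infty]$ it runs from $\boldsymbol u_{m+1}$ to $\boldsymbol u_1$, and is the family $\boldsymbol v_{m+1}$ of [1].

Let $(\omega_1,\omega_2,\omega_3)$ be uniform on the probability simplex, and put $\tau=\alpha\omega_1+\beta\omega_2+\omega_3$. The density of $\tau$ is triangular. Its left endpoint, mode and right endpoint are the numbers $\alpha,\beta,1$ in sorted order. Define

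$$D_m(x)=m\,\mathbb E\,e^{(1-\tau)x}-\mathbb E\,e^{\tau x}.$$

**Lemma 1.** *For $0<r<\infty$, the function $F_r(\boldsymbol q_m(x))$ is strictly increasing for $x\le0$ and strictly decreasing for $x\ge0$. The curve $\Gamma(\boldsymbol q_m(x))$ has slope*

$$\sigma_m(x)=\frac{\beta\,(z^\beta+m)^{\theta(\beta)}\,\varphi_{\beta-1}(x)}{\alpha\,(z^\alpha+m)^{\theta(\alpha)}\,\varphi_{\alpha-1}(x)}>0,\tag{2}$$

*extended continuously to $x=0$. For $x\neq0$, the sign of $\sigma_m'(x)$ is that of $D_m(x)$.*

*Proof of Lemma 1.* Differentiation gives, also for $r=1$,

$$\frac{d}{dx}F_r(\boldsymbol q_m(x))=-\frac{mz}{(z+m)^2}\;r\,(z^r+m)^{\theta(r)}\varphi_{r-1}(x).$$

This proves the monotonicity and (2). With $G_r=(z^r+m)\varphi_{1-r}(x)$, we have

$$\frac{d}{dx}\ln\big|(z^r+m)^{\theta(r)}\varphi_{r-1}(x)\big|=\frac{(1-r)z^r}{z^r+m}+\frac1{\varphi_{1-r}(x)}=\frac{z+m}{G_r}.$$

Hence $(\ln\sigma_m)'=(z+m)(G_\alpha-G_\beta)/(G_\alpha G_\beta)$, where $G_\alpha G_\beta>0$.

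Let square brackets denote divided differences of $t\mapsto e^{tx}$. Then $G_r=[r,1]+m[1-r,0]$. The Hermite–Genocchi formula for second divided differences gives $[\alpha,\beta,1]=\frac12x^2\,\mathbb Ee^{\tau x}$, and likewise for the reflected nodes. Therefore

$$\frac{G_\alpha-G_\beta}{\beta-\alpha}=m[1-\alpha,1-\beta,0]-[\alpha,\beta,1]=\frac{x^2}{2}D_m(x).\tag{3}$$

The sign assertion follows. ∎

The difference $G_\alpha-G_\beta$ is the function studied in [1, Lemma 4]. The next lemma gives its sign pattern at all orders. Put

$$\mathcal C_m=\{x<0:D_m(x)<0\}.$$

**Lemma 2.** *The function $D_m$ has at most three real zeros, and the following hold.*

*(a) If $m=1$ and $\alpha+\beta\ge1/2$, then $xD_1(x)<0$ for all $x\ne0$.*

*(b) In all other cases, there is $\xi_m>0$ such that $D_m>0$ on $(0,\xi_m)$ and $D_m<0$ on $(\xi_m,\infty)$.*

*(c) If $\alpha+\beta<1/2$, then $\mathcal C_1=(-\xi_1,0)$. For $m\ge2$, the set $\mathcal C_m$ is empty or is an open interval with compact closure in $(-\infty,0)$. For every $m$, it is empty if $\beta\ge1/(m+1)$.*

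Lemma 2 is proved in Appendix A. Next, define

$$\kappa(r)=\frac{1-r}{1-2^{1-1/r}},\qquad \kappa(1)=\frac1{\ln2}.$$

**Lemma 3.** *If $\kappa(\alpha)\le\kappa(\beta)$, then $\mathcal C_m$ is empty for all $m\ge2$.*

Lemma 3 is proved in Appendix B.

For three orders, we need the binary functions $f_r(p)=F_r((p,1-p))$ on $[0,1/2]$. For finite $r$ they satisfy $f_r'(1/2)=0$ and

$$f_r''(p)=-r\,(p(1-p))^{r-2}\big(p^r+(1-p)^r\big)^{1/r-2}=-\frac{r\,2^{1/r-2}}{(p(1-p))^{3/2}}\,K_r(\eta),\tag{4}$$

where $\eta=\frac12\ln\frac{1-p}{p}$ and $K_r(\eta)=(\cosh r\eta)^{1/r-2}$.

**Lemma 4.** *Let $k\in\{2,3\}$ and $1/4\le r_1<\dots<r_k<\infty$. A nontrivial linear combination of $K_{r_1},\dots,K_{r_k}$ has at most $k-1$ zeros in $(0,\infty)$. If $k=3$ and there are two zeros, then the coefficients are nonzero and alternate in sign.*

Lemma 4 is proved in Appendix C.

## III. Sharp Bounds on Unconditional Rényi Entropy

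We use the standard inequality $H_\beta(P)\le H_\alpha(P)$ and the following known theorem.

**Theorem 1** (Harremoës [5, Section 3]; see also [6]). *Let $P$ be a distribution on $n\ge2$ points, and let $h=H_\alpha(P)$.*

*(a) If $x\in[0,\infty]$ and $H_\alpha(\boldsymbol q_{n-1}(x))=h$, then $H_\beta(P)\ge H_\beta(\boldsymbol q_{n-1}(x))$.*

*(b) If $m\ge1$, $x\in[-\infty,0]$ and $H_\alpha(\boldsymbol q_m(x))=h$, then $H_\beta(P)\le H_\beta(\boldsymbol q_m(x))$.*

By Lemma 1, the curve $\Gamma(\boldsymbol q_{n-1}(x))$, $x\ge0$, is the graph of a function $\psi_-$ on $[0,t_n]$. We call the curve $\Gamma(\boldsymbol q_m(x))$, $x\le0$, the *$m$th arc*. It lies over $[t_m,t_{m+1}]$, and the arcs together form the graph of a function $\psi_+$. In this notation, Theorem 1 says that

$$\psi_-(F_\alpha(P))\le F_\beta(P)\le\psi_+(F_\alpha(P)).\tag{5}$$

## IV. Sharp Bounds on Arimoto's Conditional Rényi Entropy

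Suppose that $H_\alpha(P)<H_\alpha(Q)$ and that $h\in[H_\alpha(P),H_\alpha(Q)]$. We denote by $\mathsf M(P,Q;h)$ a pair of random variables whose posterior equals $Q$ with probability

$$\frac{\varphi_{\theta(\alpha)}(h)-F_\alpha(P)}{F_\alpha(Q)-F_\alpha(P)}$$

and equals $P$ otherwise. By (1), its conditional entropy of order $\alpha$ is $h$.

The height above $\Gamma(\boldsymbol u_j)$ of the tangent at $\Gamma(\boldsymbol q_m(x))$ is

$$J_{m,j}(x)=F_\beta(\boldsymbol q_m(x))+\sigma_m(x)\big(t_j-F_\alpha(\boldsymbol q_m(x))\big)-F_\beta(\boldsymbol u_j).$$

It satisfies

$$J_{m,j}'(x)=\sigma_m'(x)\big(t_j-F_\alpha(\boldsymbol q_m(x))\big).\tag{6}$$

### A. Lower Bounds from $\boldsymbol q_{n-1}(x)$ with $x\ge0$

**Lemma 5.** *Let $n\ge2$. If $n\ge3$ or $\alpha+\beta<1/2$, then $J_{n-1,n}$ has exactly one zero $x^*$ in $(0,\infty)$, and $x^*>\xi_{n-1}$.*

*Proof of Lemma 5.* The function vanishes at $0$. By (6) and Lemma 2(b), it increases strictly up to $\xi_{n-1}$ and decreases strictly afterwards. It remains to show that its limit is negative.

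As $x\to\infty$, we have $(z^r+n-1)^{\theta(r)}\varphi_{r-1}(x)\sim\varphi_{1-r}(x)$. If $\alpha\le1$, then $\sigma_{n-1}\to0$, and $J_{n-1,n}\to-F_\beta(\boldsymbol u_n)<0$. If $\alpha>1$, then $\sigma_{n-1}\to\theta(\alpha)/\theta(\beta)$, and

$$J_{n-1,n}\to\frac{n^{\theta(\alpha)}-n^{\theta(\beta)}}{\theta(\beta)}<0.\qquad∎$$

In the remaining case, $n=2$ and $\alpha+\beta\ge1/2$, put $x^*=0$.

**Definition 1.** Given $h\in[0,\ln n]$, let $x\in[0,\infty]$ solve $H_\alpha(\boldsymbol q_{n-1}(x))=h$. If $x\ge x^*$, let $S\sim\boldsymbol q_{n-1}(x)$ and let $T$ be constant. If $x<x^*$, let $(S,T)=\mathsf M(\boldsymbol q_{n-1}(x^*),\boldsymbol u_n;h)$.

**Theorem 2.** *Let $0<\alpha<\beta<\infty$, let $X$ take at most $n$ values with $2\le n<\infty$, and put $h=H_\alpha(X|Y)$. Then $H_\alpha(S|T)=h$ and*

$$H_\beta(X|Y)\ge H_\beta(S|T).$$

*The minimum is attained with constant $Y$ for every $h\in[0,\ln n]$ if and only if $n=2$ and $\alpha+\beta\ge1/2$.*

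*Proof of Theorem 2.* The abscissa $F_\alpha(\boldsymbol q_{n-1}(x))$ decreases with $x\ge0$. If $x^*=0$, Lemmas 1 and 2(a) therefore show that $\psi_-$ is strictly convex. In that case put $\check\psi=\psi_-$.

Otherwise, let $t^*<t^\circ$ be the abscissae corresponding to $x^*$ and $\xi_{n-1}$. The function $\psi_-$ is strictly convex on $[0,t^\circ]$ and strictly concave on $[t^\circ,t_n]$. Let $\ell$ be its tangent at $t^*$. Convexity gives $\ell<\psi_-$ on $[0,t^\circ]\setminus\{t^*\}$. Lemma 5 gives $\ell(t_n)=\psi_-(t_n)$, so concavity gives $\ell<\psi_-$ on $[t^\circ,t_n)$. Let $\check\psi$ equal $\psi_-$ on $[0,t^*]$ and $\ell$ on $[t^*,t_n]$.

In both cases $\check\psi$ is convex and $\check\psi\le\psi_-$. For the random posterior $P$, inequality (5) and Jensen's inequality give

$$\mathbb EF_\beta(P)\ge\mathbb E\,\check\psi(F_\alpha(P))\ge\check\psi(\mathbb EF_\alpha(P))=\varphi_{\theta(\beta)}(H_\beta(S|T)).$$

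The bound follows from (1). The last assertion holds because $\check\psi=\psi_-$ exactly when $x^*=0$. ∎

### B. Upper Bounds from $\boldsymbol q_m(x)$ with $x\le0$

The chord of the $m$th arc has slope

$$c_m=\frac{F_\beta(\boldsymbol u_{m+1})-F_\beta(\boldsymbol u_m)}{t_{m+1}-t_m}.$$

Call $m$ *exceptional* if some point of the arc lies strictly above the chord. The following lemma gives a test for this and describes the resulting boundary.

**Lemma 6.** *(a) The equation $\sigma_m(x)=c_m$ has at most one root in $\mathcal C_m$. The index $m$ is exceptional if and only if this root exists and $J_{m,m}>0$ there.*

*(b) Let $m$ be exceptional. Then $J_{m,m}$ has a unique zero $a_m\in\mathcal C_m$. If $m\ge2$, then $J_{m,m+1}$ has a unique zero $b_m\in\mathcal C_m$; if $m=1$, put $b_1=0$. We have $a_m<b_m$. The least concave majorant of the arc follows the arc for $a_m\le x\le b_m$ and is affine on each remaining interval.*

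*Proof of Lemma 6.* By Lemmas 1 and 2, the arc is strictly concave on $\mathcal C_m$ and strictly convex on each complementary interval. A line that lies above the arc and touches it at an interior point is the tangent there. The parameter of that point lies in $\mathcal C_m$, since otherwise the arc would be strictly convex on one side of it.

(a) The root is unique because $\sigma_m$ decreases strictly on $\mathcal C_m$. At a root, $J_{m,m}$ equals the height of the arc above its chord, so the condition is sufficient. Conversely, if $m$ is exceptional, the preceding observation shows that a point of maximal height is such a root.

(b) The least concave majorant agrees with the arc at both endpoints, and is affine on each interval where it exceeds the arc. As it is not the chord, it has interior contact points. Their parameters lie in $\mathcal C_m$.

There is no gap between contact points with parameters in $\overline{\mathcal C_m}$, because a chord across such a gap would lie below the arc. For $m\ge2$, Lemma 2(c) now shows that the interior contact set is a compact interval $[a_m,b_m]\subset\mathcal C_m$. For $m=1$, the endpoint $0$ is a contact point in $\overline{\mathcal C_1}$, so the interior contact set has the form $[a_1,0)$.

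The affine pieces are tangent to the arc at their interior endpoints. This gives $J_{m,m}(a_m)=0$ and, for $m\ge2$, $J_{m,m+1}(b_m)=0$. Both functions are strictly monotone on $\mathcal C_m$ by (6), which gives uniqueness. Finally, $a_m=b_m$ would make the majorant equal to the chord. ∎

**Definition 2.** Given $h\in[0,\infty)$, put $m=\max\{1,\lceil e^h\rceil-1\}$, and let $x\in[-\infty,0]$ solve $H_\alpha(\boldsymbol q_m(x))=h$. If $m$ is not exceptional, let $(U,V)=\mathsf M(\boldsymbol u_m,\boldsymbol u_{m+1};h)$. If $m$ is exceptional, distinguish three cases:

- for $x<a_m$, let $(U,V)=\mathsf M(\boldsymbol u_m,\boldsymbol q_m(a_m);h)$;
- for $a_m\le x\le b_m$, let $U\sim\boldsymbol q_m(x)$ and let $V$ be constant;
- for $x>b_m$, let $(U,V)=\mathsf M(\boldsymbol q_m(b_m),\boldsymbol u_{m+1};h)$.

**Theorem 3.** *Let $0<\alpha<\beta<\infty$, and let $X$ have a finite or countable alphabet, with $h=H_\alpha(X|Y)<\infty$. Then $H_\alpha(U|V)=h$ and*

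$$H_\beta(X|Y)\le H_\beta(U|V).$$

*Proof of Theorem 3.* On each $[t_m,t_{m+1}]$, let $\hat\psi$ be the least concave majorant of the $m$th arc. We first show that these pieces join to form a concave function.

Put $\Omega=\varphi_{\theta(\beta)}\circ\varphi_{\theta(\alpha)}^{-1}$. Its derivative at $\varphi_{\theta(\alpha)}(y)$ is $e^{(\theta(\beta)-\theta(\alpha))y}$, which decreases with $y$. Thus $\Omega$ is concave. Since $H_\beta\le H_\alpha$, we have $\psi_+\le\Omega$, and hence $\hat\psi\le\Omega$. Equality holds at each $t_m$. Consequently

$$\hat\psi'(t_m-)\ge\Omega'(t_m)\ge\hat\psi'(t_m+)\qquad(m\ge2),$$

and $\hat\psi$ is concave.

For a finite alphabet, (5), Jensen's inequality and Lemma 6 give

$$\mathbb EF_\beta(P)\le\hat\psi(\mathbb EF_\alpha(P))=\varphi_{\theta(\beta)}(H_\beta(U|V)),$$

where $P$ is the posterior. This is the required bound.

If $X$ takes values in the positive integers, apply the inequality to $\min\{X,N\}$. For each finite order $r$, the values of $F_r$ at the truncated posteriors increase to $F_r(P)$ as $N\to\infty$. Monotone convergence and the continuity of $\hat\psi$ complete the proof. ∎

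If $h\le\ln n$, then $U$ takes at most $n$ values. By (1), mixing $(S,T)$ and $(U,V)$, with the choice revealed in the conditioning variable, attains every intermediate value of $H_\beta$. Theorems 2 and 3 thus give the exact joint range. Both bounds are continuous and strictly increasing in $h$, and they map $[0,\ln n]$ onto itself. Their inverses are the sharp bounds on $H_\alpha(X|Y)$ given $H_\beta(X|Y)$.

The bound in [1, Theorem 8] uses $\mathsf M(\boldsymbol u_m,\boldsymbol u_{m+1};h)$ for every $h$. It is therefore valid precisely when no index is exceptional.

**Theorem 4.** *Let $0<\alpha<\beta<\infty$.*

*(a) If $\kappa(\alpha)\le\kappa(\beta)$, no index is exceptional. If $\kappa(\alpha)>\kappa(\beta)$, the index $1$ is exceptional.*

*(b) An index $m$ with $\beta\ge1/(m+1)$ is never exceptional. If $\beta<1/(m+1)$, then $m$ is exceptional for all sufficiently small $\alpha$.*

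*Proof of Theorem 4.* (a) By (2), $\sigma_1(0)=(\beta/\alpha)2^{\theta(\beta)-\theta(\alpha)}$, so

$$\frac{\sigma_1(0)}{c_1}=\frac{\kappa(\beta)}{\kappa(\alpha)}.$$

If this ratio is less than one, the first arc lies above its chord near the right endpoint. Otherwise $\sigma_1>\sigma_1(0)\ge c_1$ on $\mathcal C_1$, which is empty or equals $(-\xi_1,0)$. Lemma 6(a) then excludes $m=1$, and together with Lemma 3 it excludes all $m\ge2$.

(b) The first statement follows from Lemmas 2(c) and 6(a). For the second, put

$$\Lambda_r(z)=\frac{\|\boldsymbol q_m(\ln z)\|_r-m^{\theta(r)}}{(m+1)^{\theta(r)}-m^{\theta(r)}},\qquad 0<z<1.$$

The arc lies above its chord exactly where $\Lambda_\beta>\Lambda_\alpha$. For fixed $z$,

$$\lim_{\alpha\to0}\Lambda_\alpha(z)=\frac{(m+1)z^{1/(m+1)}}{z+m}.$$

As $z\to0$, the function $\Lambda_\beta(z)$ is asymptotic to a positive multiple of $z^\beta$. Since $\beta<1/(m+1)$, it exceeds the displayed limit for some small $z$. ∎

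For a concrete failure of [1, Theorem 8], take $\alpha=1/8$, $\beta=1/4$, constant $Y$, and $X\sim P=(2^8,3^8)/6817$. Then $\|P\|_{1/8}=5^8/6817$ and $\|P\|_{1/4}=13^4/6817$. The claimed bound is $\Lambda_{1/4}\le\Lambda_{1/8}$ with $m=1$, whereas

$$127\,(13^4-6817)=2761488>2686656=7\,(5^8-6817).$$

This agrees with Alsan's observation cited in Section I. The gap in [1] is in the first assertion of its Lemma 4, whose proof multiplies two decreasing factors although one of them is negative. By Theorem 4(b), the bound of [1] is unaffected when $\beta\ge1/2$.

### C. Bounds with Two Fixed Entropies for Binary Alphabets

For binary $X$, let $p\in[0,1/2]$ be the smaller posterior probability. Its law determines all the conditional entropies. Put $e_1=0$ and $e_2=1/2$. We say that a pair is of *type $j$* if the law of $p$ is supported on $e_j$ and at most one other point.

**Theorem 5.** *Let $X$ be binary, and let $\alpha,\beta,\gamma\in[1/4,\infty]$ be distinct, with $\alpha<\beta$. For $j=1,2$, there is a pair $(X_j,Y_j)$ of type $j$ with the same conditional entropies of orders $\alpha$ and $\beta$ as $(X,Y)$, and its law of $p$ is unique. If $\gamma\notin[\alpha,\beta]$, then*

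$$H_\gamma(X_1|Y_1)\le H_\gamma(X|Y)\le H_\gamma(X_2|Y_2).$$

*If $\alpha<\gamma<\beta$, both inequalities are reversed. All intermediate values are attained.*

The proof follows the Markov–Krein method for Chebyshev systems [11]. Lemma 4 is what makes that method applicable.

*Proof of Theorem 5.* The curve $(f_\alpha(p),f_\beta(p))$ is the graph of a strictly convex function. For finite $\beta$ this follows from Lemmas 1 and 2(a). For $\beta=\infty$ it follows from $f_\infty(p)=p$ and (4).

Let $A=(\mathbb Ef_\alpha(p),\mathbb Ef_\beta(p))$. If $A$ lies on the curve or on its chord, then $A$ determines the law of $p$. That law is a point mass or is supported on $\{0,1/2\}$. It is of both types, and there is nothing to prove. Otherwise, the ray from the endpoint with parameter $e_j$ through $A$ meets the curve again at a unique parameter $p_j\in(0,1/2)$. This gives existence and uniqueness.

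Assume first that all orders are finite. Let $\Phi$ be a constant plus a nontrivial combination of $k\in\{2,3\}$ of the functions $f_\alpha,f_\beta,f_\gamma$. By (4) and Lemma 4, $\Phi''$ has at most $k-1$ zeros in $(0,1/2)$. Since $\Phi'(1/2)=0$, Rolle's theorem gives the same bound for $\Phi'$. Now consider the conditions

$$\Phi(e_j)=\Phi(p_j)=\Phi'(p_j)=0.\tag{7}$$

They force two zeros of $\Phi'$ in $(0,1/2)$, so they have only the trivial solution in the span of $1,f_\alpha,f_\beta$. Hence there is a unique function $\Phi_j=f_\gamma-d_0-d_1f_\alpha-d_2f_\beta$ satisfying (7).

The derivative $\Phi_j'$ has exactly two zeros $p'<p''$ in $(0,1/2)$. One is $p_j$, and the other lies between $p_j$ and $e_j$. The second derivative has one zero in $(p',p'')$, one in $(p'',1/2)$, and no others in $(0,1/2)$. In particular, $\Phi_j'$ changes sign at both $p'$ and $p''$.

By Lemma 4, the coefficients of the three functions $f_r$ alternate in sign. The coefficient of the smallest order therefore has sign $\epsilon$, where $\epsilon=-1$ if $\alpha<\gamma<\beta$ and $\epsilon=1$ otherwise. As $\eta\to\infty$, we have $K_r(\eta)\sim2^{2-1/r}e^{(1-2r)\eta}$, so the smallest order dominates in (4). Thus $\epsilon\Phi_j''<0$ near $0$, and hence on $(0,p']$.

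It follows that $\epsilon\Phi_j$ increases on $[0,p']$, decreases on $[p',p'']$, and increases on $[p'',1/2]$. For $j=1$ it vanishes at $0$ and $p''$, so $\epsilon\Phi_1\ge0$. For $j=2$ it vanishes at $p'$ and $1/2$, so $\epsilon\Phi_2\le0$. Since $\Phi_j$ vanishes on the support of the type-$j$ law, and the two fixed entropies agree,

$$\mathbb E\Phi_j(p)=\varphi_{\theta(\gamma)}(H_\gamma(X|Y))-\varphi_{\theta(\gamma)}(H_\gamma(X_j|Y_j)).$$

This proves the inequalities.

If one order is infinite, replace it by $r$ and let $r\to\infty$. Then $f_r\to f_\infty$ uniformly. Along a subsequence, the weights and support points of the type-$j$ laws converge. The limit has the prescribed entropies, so by uniqueness it is the required law, and the inequalities pass to the limit. Mixtures of the two extremal laws give the intermediate values. ∎

Theorem 5 becomes false if $1/4$ is replaced by a smaller number. Indeed, let $\alpha+\beta<1/2$ and $n=2$, and take $(S,T)$ with both posteriors of positive probability. The line $\ell$ in the proof of Theorem 2 touches $\psi_-$ only at $t^*$ and $t_2$. Every binary pair with the same two entropies therefore has the same law of $p$, and this law is not of type 1.

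## V. Applications

### A. Gallager's Function

For a channel $W$ with $n$ equiprobable inputs,

$$E_0(\rho,W)=\rho\big(\ln n-H_{1/(1+\rho)}(X|Y)\big),\qquad\rho>-1.$$

Each extremal pair above can be realized by such a channel. Place its first variable in $\mathbb Z_n$, add an independent uniform shift, and reveal the shift to the receiver. The input becomes uniform, while the posteriors are only permuted. Thus Theorems 2 and 3 give the exact range of $(E_0(\rho_1,W),E_0(\rho_2,W))$ for all distinct nonzero $\rho_1,\rho_2>-1$. They also give the following, in which $\rho$ may exceed $1$.

**Corollary 1.** *Let $n\ge2$, $\rho>0$ and $I\in[0,\ln n]$. Among channels with $n$ equiprobable inputs and mutual information $I$, the function $E_0(\rho,\cdot)$ is minimized by an $n$-ary symmetric channel followed by erasures, possibly of probability zero. Its parameters are given by Definition 1 with $\alpha=1/(1+\rho)$, $\beta=1$, and $h$ chosen so that $H_1(S|T)=\ln n-I$.*

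*Proof of Corollary 1.* The bound in Theorem 2 is strictly increasing, so $H_\alpha(X|Y)\le h$ for every such channel. The shifted pair $(S,T)$ attains equality. Its outputs with posterior $\boldsymbol u_n$ can be merged into one erasure symbol, and its other outputs form an $n$-ary symmetric channel. ∎

### B. Equivocation, Error Probability and the Bhattacharyya Parameter

For binary $X$, the minimum error probability is $\varepsilon=\mathbb Ef_\infty(p)=\mathbb Ep$. The Bhattacharyya parameter is $Z=\mathbb Ef_{1/2}(p)=2\,\mathbb E\sqrt{p(1-p)}$. Let $h_2$ be the binary entropy function.

**Corollary 2.** *If $X$ is binary and $0<\varepsilon<1/2$, then*

$$(1-\lambda)\ln2+\lambda\,h_2\Big(\frac12-\frac{1-2\varepsilon}{2\lambda}\Big)\le H_1(X|Y)\le\mu\,h_2\Big(\frac\varepsilon\mu\Big),$$

*where*

$$\lambda=\frac{(1-Z)^2+(1-2\varepsilon)^2}{2(1-Z)},\qquad\mu=\varepsilon+\frac{Z^2}{4\varepsilon}.$$

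*Both bounds are attained for every such feasible pair $(\varepsilon,Z)$.*

*Proof of Corollary 2.* Use Theorem 5 with $(\alpha,\gamma,\beta)=(1/2,1,\infty)$. If the type-1 law gives weight $\mu$ to $p_1$, then $\mu p_1=\varepsilon$ and $2\mu\sqrt{p_1(1-p_1)}=Z$. If the type-2 law gives weight $\lambda$ to $p_2$, then $\lambda(1-2p_2)=1-2\varepsilon$ and $\lambda\big(1-2\sqrt{p_2(1-p_2)}\big)=1-Z$. Solving these equations gives the formulas. ∎

## Appendix A: Proof of Lemma 2

We use Laguerre's rule of signs [12, Part V]. Let $k$ be piecewise continuous, not almost everywhere zero, with $j$ sign changes. Then $\int e^{tx}k(t)\,dt$ has at most $j$ zeros, counted with multiplicity, in any open interval of absolute convergence. To see this, take a sign change $t_0$, multiply the integral by $e^{-t_0x}$ and differentiate. This replaces $k$ by $(t-t_0)k$, which has $j-1$ sign changes, and Rolle's theorem gives the induction step.

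Let $\pi$ be the density of $\tau$. Then

$$D_m(x)=\int e^{tx}k(t)\,dt,\qquad k(t)=m\,\pi(1-t)-\pi(t).$$

*The signs of $k$.* If $\alpha\ge1/2$, then $\tau\ge1/2$, so $k$ has the sign pattern $+,-$.

Let $\alpha<1/2$. Then $k\ge0$ for $t<\alpha$, and $k\le0$ for $t>1-\alpha$. On $(\alpha,1-\alpha)$, the sign of $k$ is that of $m-Q$, where $Q(t)=\pi(t)/\pi(1-t)$ runs continuously from $0$ to $\infty$. On this interval,

$$(\ln\pi)'(t)=\begin{cases}1/(t-\alpha),&t<\beta,\\-1/(1-t),&t>\beta.\end{cases}$$

Therefore $(\ln Q)'(t)=(\ln\pi)'(t)+(\ln\pi)'(1-t)$ is positive wherever it is defined, unless both $t$ and $1-t$ exceed $\beta$. So $Q$ is strictly increasing, except on $[\beta,1-\beta]$ when $\beta<1/2$, where $Q(t)=(1-t)/t$. Hence:

- if $\beta\ge1/(m+1)$, the pattern of $k$ is $+,-$;
- if $\beta<1/(m+1)$, it is $+,-,+,-$, with the middle change at $1/(m+1)$.

Thus $D_m$ has at most one zero in the first case and at most three in the second. The first and last signs of $k$ show that $D_m>0$ near $-\infty$ and $D_m<0$ near $+\infty$.

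*The case $m=1$.* The function $e^{-x/2}D_1(x)$ is odd. Hence $D_1$ has at most one positive zero, counted with multiplicity. Moreover,

$$D_1'(0)=1-2\,\mathbb E\tau=\frac{1-2(\alpha+\beta)}3.$$

If this is positive, there is exactly one positive zero, and it is simple. If it is negative, the number of positive zeros is even, so there are none. If it vanishes, oddness makes $0$ a triple zero, and again there are none. Together with oddness, this proves all assertions for $m=1$.

*The case $m\ge2$.* Since $D_m(0)=m-1>0$, there is a positive zero. If $\beta\ge1/(m+1)$, it is simple and is the only zero, so we are done.

Suppose that $\beta<1/(m+1)$. At most two zeros are negative, which proves (c). For (b), put

$$\bar k(t)=\int_t^\infty k=m\Pr(1-\tau>t)-\Pr(\tau>t).$$

Then $D_m(x)=x\int_{\mathbb R}e^{tx}\bar k(t)\,dt$ for $x>0$. The triangular density gives

$$\Pr\Big(1-\tau\le\frac1{m+1}\Big)=\frac1{(m+1)^2(1-\alpha)(1-\beta)}<\frac1{m^2}.$$

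So $\bar k(t)>m-1/m-1>0$ for $t\le1/(m+1)$. To the right of $1/(m+1)$, the sign pattern of $k$ shows that $\bar k$ first decreases and then increases to $0$. Thus $\bar k$ has one sign change. By the rule of signs, the positive zero of $D_m$ is unique and simple. ∎

## Appendix B: Proof of Lemma 3

By Lemma 2(c), we may assume $\beta<1/3$. We first show that $\beta>1/5$ and $\alpha>1/9$.

With $\rho=\theta(r)$, we have $1/\kappa(r)=(1+1/\rho)(1-2^{-\rho})$. The logarithmic derivative of this expression in $\rho$ is

$$\frac{\ln2}{2^\rho-1}-\frac1{\rho(\rho+1)}.$$

It is negative for $\rho\ge4$, because $(2^\rho-1)/(\rho(\rho+1))$ increases there and equals $3/4>\ln2$ at $\rho=4$. So $\kappa$ decreases strictly on $(0,1/5]$, and the hypothesis forces $\beta>1/5$.

The inequality $\kappa(r)\le8/9$ is equivalent to $1-\rho/8-(1+\rho)2^{-\rho}\ge0$ for $\rho>0$. The left side is concave on $[2,4]$, since $3\ln2>2$, and its endpoint values are $0$ and $3/16$. Hence $1-\alpha<\kappa(\alpha)\le\kappa(\beta)\le8/9$, so $\alpha>1/9$.

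For $x<0$, the definition of $\tau$ shows that $D_m(x)$ increases with each of $m,\alpha,\beta$. It therefore suffices to prove $D_2(-y)>0$ for all $y>0$ when $(\alpha,\beta)=(1/9,1/5)$.

*The range $y\le27/5$.* Put $\nu=\mathbb E\tau=59/135$. Then $\tau-\nu=\sum_i\delta_i\omega_i$, where $\sum_i\delta_i=0$ and $\delta_1,\delta_2<0<\delta_3$. By the moment formula for the simplex, $\mathbb E(\tau-\nu)^j$ is $2/((j+1)(j+2))$ times the coefficient of $w^j$ in

$$\prod_i\frac1{1-\delta_iw}=\frac1{1-\frac12\big(\sum_i\delta_i^2\big)w^2-\delta_1\delta_2\delta_3w^3}.$$

All these coefficients are nonnegative. Thus $\mathbb Ee^{(\tau-\nu)y}\ge\mathbb Ee^{-(\tau-\nu)y}$, and

$$D_2(-y)\ge\big(2e^{-(1-2\nu)y}-1\big)\,\mathbb Ee^{-\tau y}>0,$$

because $(1-2\nu)y\le17/25<\ln2$.

*The range $y\ge27/5$.* Expanding the divided differences in (3) gives

$$\tfrac{16}{45}y^2D_2(-y)=2-\big(9e^{-y/9}-10e^{-y/5}\big)-20e^{-4y/5}+\big(18e^{-8y/9}-e^{-y}\big).$$

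The first parenthesis has maximum $2^{3/4}<1.69$, attained where $e^{4y/45}=2$. The last parenthesis is positive, and $20e^{-4y/5}<0.27$. The right side is therefore positive. ∎

## Appendix C: Proof of Lemma 4

Fix $\eta>0$, and use $y=r\eta$ in place of $r$. Put

$$d=y-\eta/2,\qquad t=\tanh y,\qquad s=1-t^2.$$

The condition $r\ge1/4$ gives $|d|\le y$. Differentiation in $\eta$ at fixed $r$ yields

$$\frac{K_r'}{K_r}=-\frac{2A}{\eta},\qquad\frac{K_r''}{K_r}=\frac{2B}{\eta^2},\qquad\text{where } A=td,\quad B=2A^2-ysd.$$

Let dots denote derivatives in $y$ at fixed $\eta$. Then

$$\dot A=t+sd\ge t-ys=s\big(\tfrac12\sinh2y-y\big)>0,\qquad \ddot A=2s(1-td).$$

The first two derivatives of $ysd$ are

$$s(d+y-2ytd)\qquad\text{and}\qquad s\big(2-4(d+y)t+yd(4t^2-2s)\big).$$

Substitution gives $\dot A\ddot B-\ddot A\dot B=4(t+sd)^3+2sR$, where

$$R=(y-t+yt^2)+2t^2(1-yt)\,d+s(t+ys)\,d^2.$$

We check in three cases that $\dot A\ddot B-\ddot A\dot B>0$.

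- If $yt\le1$, then $y-t+yt^2\ge t^3$ and $s(t+ys)\ge t(1-yt)\ge t(1-yt)^2$. Hence $R\ge t\,(t+(1-yt)d)^2\ge0$.
- If $yt>1$ and $d\le0$, all three terms of $R$ are nonnegative.
- If $yt>1$ and $d>0$, then $2sR\ge-4y^2st^3>-4t^3$, since $y<\cosh y$. Also $4(t+sd)^3>4t^3$.

Thus $A$ increases strictly with $r$, and $B$ is a strictly convex function of $A$.

The monotonicity of $A$ shows that $K_{r'}/K_r$ has negative derivative whenever $r'>r\ge1/4$. This proves the case $k=2$.

By strict convexity, three distinct points $(A,B)$ are never collinear. So the Wronskian $\mathcal W(K_{r_1},K_{r_2},K_{r_3})$ has no zero on $(0,\infty)$. With $L_i=K_{r_i}/K_{r_1}$, it follows that

$$\Big(\frac{L_3'}{L_2'}\Big)'=\frac{K_{r_1}\,\mathcal W(K_{r_1},K_{r_2},K_{r_3})}{\mathcal W(K_{r_1},K_{r_2})^2}\ne0.$$

If $\sum_id_iK_{r_i}$ had three zeros, Rolle's theorem would give two zeros of $d_2+d_3L_3'/L_2'$. This forces $d_2=d_3=0$, and then $d_1=0$.

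Finally, suppose that a nontrivial combination has two zeros, and divide it by $K_{r_2}$. The ratio $K_{r_1}/K_{r_2}$ increases strictly, and $K_{r_3}/K_{r_2}$ decreases strictly. If $d_1d_3\le0$, the quotient would be strictly monotone or a nonzero constant. Hence $d_1d_3>0$, and the existence of a zero forces $d_2$ to have the opposite sign. ∎
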